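# When Does a Model Ensemble Make the Value Function Lipschitz? A Sharp Threshold on the Ensemble Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of learned dynamics models are a standard component of model-based reinforcement learning. Zheng et al. (2023) hypothesized that their main role is to keep the value function Lipschitz. We prove that this mechanism exists and determine how many models it takes. Let $\gamma$ be the discount factor and let $\Lambda$ bound the Lipschitz constants of the members. Known Lipschitz bounds require $\gamma\Lambda<1$ or a transition density, and an ensemble of $M$ deterministic models of a chaotic system typically has neither. We show that, for arbitrary smooth nondegenerate models and almost every choice of output biases, $M=\tilde O(\Lambda^2)$ members make the soft value function Lipschitz. The required size does not depend on how little the members disagree. If the biases are redrawn at each backup, then $M>(\gamma\Lambda)^2$ suffices in every dimension. This threshold is exact: below it, every accurate ensemble of a simple chaotic system has exponentially growing Lipschitz constants for some smooth reward. Finally, we give a task on which a hill-climbing actor cannot move with a single model of arbitrarily small error, but reaches the optimal policy with an equally accurate ensemble.

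## 1 Introduction

Model-based reinforcement learning (*MBRL*) trains a policy and a critic on transitions generated by a learned model. Many successful methods learn several models and pick one at random for each transition (Kurutach et al., 2018; Chua et al., 2018; Janner et al., 2019). The usual justification is that the ensemble represents uncertainty.

Zheng et al. (2023) offered a different explanation. In their experiments, a single model and an ensemble had similar prediction errors, but the critic trained on the ensemble had a much smaller Lipschitz constant. They hypothesized that the ensemble acts as an implicit Lipschitz regularizer, and showed empirically that an explicit regularizer can replace it. Their theorem assumes a Lipschitz bound on the critic. It leaves open whether an ensemble produces such a bound, and how large the ensemble must be.

There is reason to doubt that any finite size is enough. When nearby trajectories separate faster than the discount decays, the value function of a deterministic model can be nowhere differentiable (Wang et al., 2023). An exact average over Gaussian noise repairs this because convolution smooths. An average over finitely many successors does not improve the regularity of a general function. It is also fully sensitive to small perturbations of the initial state, which move every rollout by an exponentially large factor.

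We show that finite ensembles regularize anyway, through cancellation between the slopes of different rollouts. Our contributions are the following. **(1)** For nonlinear dynamics in any dimension, almost every fixed ensemble of $\tilde O(\Lambda^2)$ deterministic models has a Lipschitz value function (Theorem 3.3). **(2)** For ensembles refreshed at every backup, the exact threshold is $M=(\gamma\Lambda)^2$. The lower bound applies to every way of constructing an accurate ensemble (Theorems 3.4 and 3.5). **(3)** Ensemble size can decide whether local policy improvement succeeds or fails, at equal model error (Theorem 4.1).

## 2 Preliminaries and Background

**Reinforcement learning.** States lie on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, which avoids boundary effects. Actions lie in a probability space $(\mathcal A,\mu)$, finite or continuous. The reward is $r(x,a)$, the discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. As in Soft Actor-Critic (Haarnoja et al., 2018), actions are aggregated by the soft maximum
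$$\Phi q=\tau\log\int e^{q(a)/\tau}\,d\mu(a),\qquad \tau>0 .$$
Evaluation of a deterministic policy is the special case of a single action. The hard maximum is treated in Theorem 3.3(c).

**Dynamics model ensemble.** Let $g_1,\dots,g_M:\mathbb T^d\times\mathcal A\to\mathbb T^d$ be measurable base models. They may come from any training procedure and may coincide. Since identical members act as a single model, we assume a small amount of diversity: each member has a random output bias, or *offset*. Model-based value iteration is
$$Q_k(x,a)=r(x,a)+\frac\gamma M\sum_{i=1}^M V_{k-1}\big(g_i(x,a)+z_{k,i}\big),\qquad V_k(x)=\Phi\, Q_k(x,\cdot).\tag{1}$$
The critic is not regularized in any other way.

**Definition 2.1.** The ensemble is **fixed** if $z_{k,i}=z_i$ for all $k$, where $z_1,\dots,z_M$ are independent $\mathcal N(0,\sigma^2I)$. In this case $V_\infty$ denotes the limit of (1). The ensemble is **refreshed** if all the $z_{k,i}$ are independent $\mathcal N(0,\sigma^2 I)$.

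A fixed ensemble is trained once and reused. A refreshed ensemble idealizes retraining at every iteration, as in the analysis of Zheng et al. It also describes a Gaussian model whose expectation is replaced, at each backup, by $M$ noise draws shared across states.

**Lipschitz and Hölder constants.** We write $[u]_\alpha=\sup_{x\ne y}|u(x)-u(y)|/|x-y|^\alpha$ and $\operatorname{Lip}(u)=[u]_1$. The space $C^{1+\nu}$ consists of functions with $\nu$-Hölder gradient. All derivatives are taken in the state.

## 3 Lipschitz Condition of Value Functions under a Finite Ensemble

### 3.1 Key Insight: Slopes Cancel across Rollouts

Take one action, $g_i(x)=\lambda x$ on the circle for an integer $\lambda\ge2$, and $r(x)=\cos2\pi x$. Write $e(y)=\exp(2\pi\sqrt{-1}\,y)$. Averaging over the members sends the wave $e(nx)$ to $m(n)e(\lambda nx)$, where
$$m(n)=\frac1M\sum_i e(nz_i),\qquad \mathbb E|m(n)|^2=\frac1M+\Big(1-\frac1M\Big)e^{-4\pi^2\sigma^2n^2}.\tag{2}$$
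Each backup multiplies the frequency by $\lambda$. Once the frequency exceeds $1/\sigma$, a backup with fresh offsets also multiplies the root-mean-square amplitude by about $\gamma/\sqrt M$. The reward at time $t$ therefore contributes a slope of order $(\gamma\lambda/\sqrt M)^t$, which is summable exactly when $M>(\gamma\lambda)^2$. The diversity $\sigma$ affects only the prefactor.

Three difficulties separate this calculation from a general theorem:

- Nonlinear dynamics have no invariant family of waves, and the Lipschitz constant is a supremum that includes exceptional states.
- The policy depends on the offsets, so it can favor rollouts whose slopes align.
- A fixed ensemble reuses its offsets, so the function being averaged depends on the points at which it is evaluated.

### 3.2 Lipschitz Bounds for Model-based Value Iteration

Our first assumption concerns a single step of the models. It allows $\gamma\Lambda$ to be arbitrarily large.

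**Assumption 3.1 (Smoothness).** There are $\Lambda\ge1$, $R>0$ and $\nu\in(0,1]$ such that, for all $i,x,a$,
$$\|Dg_i(x,a)\|_{\rm op}\le\Lambda,\qquad [Dg_i(\cdot,a)]_\nu\le R,\qquad \|r(\cdot,a)\|_{C^{1+\nu}}\le R.$$
Moreover, $V_0\in C^{1+\nu}$ and $\|V_0\|_\infty\le RH$.

For fixed ensembles we also ask that the models not collapse volume completely. This holds, for example, for diffeomorphisms with Jacobian determinant at least $1/J$.

**Assumption 3.2 (Nondegeneracy).** There is $J\ge1$ such that $\operatorname{vol}\{x:g_i(x,a)\in E\}\le J\operatorname{vol}(E)$ for all $i$, $a$ and Borel sets $E$.

Let $A$ bound the Boltzmann density $e^{(q-\Phi q)/\tau}$ over all $q$ with $\|q\|_\infty\le RH$. One can always take $A=e^{2RH/\tau}$, and $A=|\mathcal A|$ works when $\mu$ is uniform on a finite set.

**Theorem 3.3 (Fixed ensembles).** *Suppose Assumptions 3.1 and 3.2 hold with $\Lambda\ge2$. Let*
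$$0<\beta\le\min\Big\{\frac\nu2,\frac1{16H\log\Lambda}\Big\},\qquad p=\max\Big\{\frac{2d}\beta,\ 32H\log(AJ)\Big\}.$$
*There is an absolute constant $C_0$ such that, if*
$$M\ge C_0\,p\,(dH\Lambda/\beta)^2,\tag{3}$$
*then the following hold for all $\sigma\in(0,1]$, with $C$ independent of $\sigma$ and $k$.*

*(a) $\mathbb E\operatorname{Lip}(V_k)\le C\sigma^{\beta/2-1}$ for all $k\le\infty$.*

*(b) Suppose the true dynamics $f$ obey the bounds of Assumption 3.1, the true soft value function $V^*$ is $C^2$, and $\|g_i(\cdot,a)-f(\cdot,a)\|_{C^1}\le\sigma$ for all $i,a$. Then $\mathbb E\operatorname{Lip}(V_\infty-V^*)\le C\sigma^{\beta/2}$.*

*(c) If $\Phi$ is replaced by the hard maximum over $A$ actions, then $\mathbb E[V_k]_{1-\beta}\le C/\sigma$ for all $k\le\infty$. In this part the $g_i$ need only be $\Lambda$-Lipschitz and nondegenerate, and $r$ and $V_0$ need only be Lipschitz.*

With refreshed offsets we obtain the exact constant.

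**Theorem 3.4 (Refreshed ensembles).** *Under Assumption 3.1, for every $\sigma>0$,*
$$M>(\gamma\Lambda)^2\quad\Longrightarrow\quad\sup_k\ \mathbb E\operatorname{Lip}(V_k)<\infty .$$

**Remarks.**

**(1)** By Theorem 3.3(a), $V_\infty$ is Lipschitz for Lebesgue-almost every choice of offsets. With the other parameters fixed, (3) asks for $O(\Lambda^2\log^3\Lambda)$ members, regardless of $\sigma$. Theorem 4.1 shows that the power $\Lambda^2$ is necessary.

**(2)** Exact integration over Gaussian noise of standard deviation $\sigma$ gives the elementary bound $\operatorname{Lip}(V_k)=O(1/\sigma)$. Part (a) obtains this from finitely many deterministic members.

**(3)** The threshold in Theorem 3.4 does not involve the dimension, the action space, the temperature or $\sigma$. At $\gamma=0.99$, one model covers expansion rates up to $1.01$, and seven cover rates up to $2.67$.

### 3.3 No Smaller Ensemble Suffices

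One might hope to beat the threshold with correlated members or a better architecture. A topological obstruction prevents this. Every continuous $f:\mathbb T^d\to\mathbb T^d$ has the form $f(x)=Fx+(\text{periodic})$ for an integer matrix $F$. Let $\lambda(f)$ be the spectral radius of $F$. Every continuous model within uniform distance less than $1/2$ of $f$ has the same matrix $F$.

**Theorem 3.5 (Lower bound for all ensembles).** *Consider one action, $V_0=0$, and continuous true dynamics $f$. Let backup $k$ average over $C^1$ maps $h_{k,1},\dots,h_{k,M}$, each at uniform distance less than $1/2$ from $f$. The maps may have any joint distribution over $k$ and $i$. If*
$$M<(\gamma\lambda(f))^2,$$
*then there are $\nu>0$ and a nonrandom reward $r\in C^{1+\nu}$ such that, almost surely,*
$$\liminf_{k\to\infty}\operatorname{Lip}(V_k)^{1/k}>1 .$$

If $g_i(x)=f(x)=Fx$ with $F$ symmetric, then $\lambda(f)=\Lambda$. This includes expanding linear maps of the circle and the area-preserving cat map. For these systems, Theorems 3.4 and 3.5 place the transition between bounded and exponentially growing Lipschitz constants exactly at $M=(\gamma\Lambda)^2$.

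## 4 Consequence for Actor-Critic Methods

An actor with continuous actions follows the local shape of the critic, so a small uniform error in the critic does not guarantee progress. Take an integer $\lambda\ge2$, actions $a\in[0,1]$, and
$$f(x,a)=\lambda x+a \pmod 1,\qquad r(x,a)=a+\cos2\pi x-\gamma\cos\big(2\pi f(x,a)\big).$$
Every trajectory has return $\cos2\pi x_0+\sum_t\gamma^ta_t$. The policy $a\equiv1$ is optimal, and the policy $a\equiv0$ loses $H$. The true action-value function of the latter is $\cos 2\pi x+a$, so local improvement with the true critic is trivial.

Let $\hat Q$ be the exact action-value function of $a\equiv0$ in the fixed ensemble $f+z_1,\dots,f+z_M$. A *hill-climbing actor* moves its action continuously without ever decreasing $\hat Q(x,\cdot)$.

**Theorem 4.1.** *There are an absolute constant $c>0$ and a constant $C_\gamma$ such that the following hold.*

*(a) Suppose $M<c(\gamma\lambda)^2$, or $M=1$ and $\gamma\lambda>1$. For every $\sigma>0$, almost surely, $\hat Q(x,\cdot)$ is nowhere differentiable for every $x$. A hill-climbing actor cannot leave $a=0$, and its suboptimality is $H$.*

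*(b) Suppose $M\ge C_\gamma\lambda^2\log^3\lambda$. With probability tending to one as $\sigma\to0$, $\hat Q(x,\cdot)$ increases with slope at least $1/2$ for every $x$. Its only local maximum is then the optimal action.*

**Prediction error versus ensemble size.** Suppose $\gamma\lambda>1$ and replace the ensemble in (b) by its mean prediction. The expected squared model error falls by a factor of $M$, yet the actor now fails, by (a). The failure is specific to local improvement with an unregularized critic. It is therefore compatible with the finding of Zheng et al. that explicit regularization can replace the ensemble.

## 5 Related Work

**Dynamics ensembles in model-based reinforcement learning.** Kurutach et al. (2018) use deterministic ensembles, and Chua et al. (2018) use probabilistic ones. Lutter et al. (2021) report little gain beyond five members. The idea that ensembles control the Lipschitz constant of the critic is due to Zheng et al. (2023). Backups with shared noise draws appear in empirical dynamic programming (Haskell et al., 2016).

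**Regularity of value functions.** Asadi et al. (2018) prove a Lipschitz bound for mixtures of deterministic $\Lambda$-Lipschitz maps when $\gamma\Lambda<1$. Their bound gains nothing from the number of maps, and its condition is the case $M=1$ of our threshold. For $\gamma\Lambda>1$, the guaranteed Hölder exponent of a deterministic system drops to $\log(1/\gamma)/\log\Lambda$ (Bernstein & Shimkin, 2008; Wang et al., 2023). Harder & Peitz (2024) restore differentiability by exact Gaussian averaging. Parmas et al. (2018) and Rudd-Jones et al. (2026) study the effect of chaos on gradient-based learning. To our knowledge, no earlier result links the size of a finite ensemble to the regularity of its value function.

**Random dynamical systems.** That finitely many maps can generate smoothness for almost every parameter goes back to the work of Erdős (1940) on Bernoulli convolutions. Peres et al. (2006) study affine contractions with fresh random errors. DeWitt & Dolgopyat (2025) prove essential spectral gaps, on Sobolev spaces of small index, for volume-preserving systems that are coexpanding on average. Our upper bounds reach a full derivative, assume no hyperbolicity, and allow a nonlinear Bellman operator.

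Our proofs borrow three general ideas: revealing randomness gradually, as in stochastic localization (Eldan, 2013); two-norm inequalities (Lasota & Yorke, 1973); and fooling functions for quadrature (Bakhvalov, 1959).

## 6 Conclusion and Discussion

A finite ensemble does regularize the Lipschitz constant of the value function, and the number of members it needs is governed by the squared expansion rate of the dynamics.

The results have limitations. They concern exact backups and diversity in the output biases, and they do not show that this mechanism is the dominant one in deep MBRL. For fixed ensembles, the dependence on $\Lambda$ is optimal up to logarithms, but (3) has large polynomial factors in $H$ and $d$. The exact threshold for fixed ensembles remains open, as do the critical case $M=(\gamma\Lambda)^2$ and the endpoint exponent $1$ for the hard maximum.

# Supplementary Material

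## A Additional Definitions and Notation

Constants $C$ may depend on the parameters in the assumptions and on the exponents chosen in a proof, but never on $k$ or on the offsets. In Section B.1 they do not depend on $\sigma$. The symbol $\lesssim$ hides only absolute constants.

**Soft maximum.** Put $\pi[q]=e^{(q-\Phi q)/\tau}$, which is a probability density with respect to $\mu$. For $\|q\|_\infty,\|q'\|_\infty\le RH$,
$$|\Phi q-\Phi q'|\le\|q-q'\|_\infty,\qquad\|\pi[q]-\pi[q']\|_\infty\le\tfrac{2A}\tau\|q-q'\|_\infty.\tag{4}$$
With $\bar\pi=\int_0^1\pi[q'+t(q-q')]\,dt$ and $\pi_k(a|x)=\pi[Q_k(x,\cdot)](a)$, we have
$$\Phi q-\Phi q'=\int\bar\pi\,(q-q')\,d\mu,\qquad\nabla V_k=\int\pi_k\nabla Q_k\,d\mu.\tag{5}$$

**Mollification.** Let $\varphi_t$ be the density of $\mathcal N(0,t^2I)$ wrapped on $\mathbb T^d$. For $t,\alpha\in(0,1]$,
$$\|u-\varphi_t*u\|_\infty\le Ct^\alpha[u]_\alpha,\quad\|\nabla\varphi_t*u\|_\infty\le Ct^{\alpha-1}[u]_\alpha,\quad\|\varphi_t*u\|_\infty\le Ct^{-d/p}\|u\|_p.\tag{6}$$

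**Independent sums.** Let $p\ge2$, and let $u_i$ be independent mean-zero elements of an $L^p$ space of Euclidean-vector-valued functions. Symmetrization and the Khintchine inequality give the standard type-2 bound
$$\mathbb E\Big\|\sum_iu_i\Big\|_p\le2\sqrt p\,\Big(\sum_i\mathbb E\|u_i\|_p^2\Big)^{1/2}.\tag{7}$$

We also use the following form of the known Hölder estimate.

**Lemma A.1.** *Let $\alpha\in(0,1)$ satisfy $\gamma\Lambda^\alpha<1$. Run value iteration with any sequence of models, each a state-independent mixture of $\Lambda$-Lipschitz maps. Then $\|Q_k\|_\infty\le RH$ and $[V_k]_\alpha\le\sup_a[Q_k(\cdot,a)]_\alpha\le C$ for all $k\ge1$.*

*Proof.* The first claim follows from $R+\gamma RH=RH$. For the second, use (4) and iterate the inequality $[Q_k(\cdot,a)]_\alpha\le[r(\cdot,a)]_\alpha+\gamma\Lambda^\alpha[V_{k-1}]_\alpha$. ∎

## B Proofs of the Theorems

### B.1 Proof of Theorem 3.3

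We start from the Gaussian model, whose value function is smooth, and freeze its noise one scale at a time. The noise frozen at each stage is independent of the value function of the previous stage.

**Step 1: a norm in which backups contract.** Put $\alpha=2\beta$, $b=\beta/2$ and $\kappa=e^{1/(4H)}$. Since $\gamma\le e^{-1/H}$, we have $\gamma\Lambda^\alpha<1$ and $\gamma\kappa^2\le e^{-1/(2H)}$. For a constant $K\ge1$, define
$$\|u\|=K\|u\|_p+\langle u\rangle,\qquad\langle u\rangle^p=\iint\frac{|u(x)-u(y)|^p}{|x-y|^{d+\beta p}}\,dx\,dy .$$
For functions of $(x,a)$, both integrals also include $d\mu(a)$. Each term is the $L^p$ norm of a linear image of $u$, so (7) holds for $\|\cdot\|$ with constant $4\sqrt p$. Since $\beta-d/p\ge b$, the fractional Sobolev embedding (Di Nezza et al., 2012, Theorem 8.2) gives $[u]_b\le C\|u\|$ for functions of $x$.

We claim that the following hold when $K$ is large, for every member $h=g_i+z$ and all $Q,Q'$ covered by Lemma A.1:
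$$\|u\circ h\|\le\kappa\|u\|,\qquad\|\nabla(u\circ h)\|\le2\kappa\Lambda\|\nabla u\|,\tag{8}$$
$$\|\Phi Q-\Phi Q'\|\le\kappa\|Q-Q'\|,\qquad\|\nabla\Phi Q\|\le\kappa\|\nabla Q\|,\tag{9}$$
$$\|u(\cdot+z)-u\|\le|z|\,\|\nabla u\|,\qquad\|\varphi_t*u\|\le\|u\|,\qquad\|\nabla\varphi_t*u\|\le\tfrac{\sqrt d}t\|u\|.\tag{10}$$

For (8), use $|x-y|\ge|h(x,a)-h(y,a)|/\Lambda$ and then Assumption 3.2 in each variable. This gives $\|u\circ h\|\le\Lambda^{\beta+d/p}J^{2/p}\|u\|$, and the factor is at most $e^{5/(32H)}\le\kappa$.

Next, $\int|y|^{(\alpha-\beta)p-d}\,dy<\infty$ on the torus. Hence every $\alpha$-Hölder multiplier $\psi$ satisfies
$$\langle\psi u\rangle\le\|\psi\|_\infty\langle u\rangle+C[\psi]_\alpha\|u\|_p.$$
Multiplication by $Dh^\top$ therefore has norm at most $\Lambda+C/K\le2\Lambda$. This completes (8).

For (9), by (5) it suffices to consider $w(x)=\int\pi(a|x)u(x,a)\,d\mu(a)$, where $\pi\le A$ is a probability density. By (4) and Lemma A.1, $\pi$ is $\alpha$-Hölder in $x$ with constant $C$. Write
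$$w(x)-w(y)=\int\pi(a|x)\big(u(x,a)-u(y,a)\big)d\mu+\int\big(\pi(a|x)-\pi(a|y)\big)u(y,a)\,d\mu .$$
Jensen's inequality gives $\|w\|_p\le A^{1/p}\|u\|_p$ and $\langle w\rangle\le A^{1/p}\langle u\rangle+C\|u\|_p$. Thus $\|w\|\le(e^{1/(32H)}+C/K)\|u\|\le\kappa\|u\|$.

Finally, (10) follows from translation invariance of the norm and the identity $\nabla\varphi_t*u=t^{-1}\mathbb E[u(\cdot+tZ)Z]$, where $Z$ is standard Gaussian.

**Step 2: partially frozen models.** Let $\sigma_n=2^{-n}\sigma$. Write $z_i=\sum_{n\ge1}\zeta_{i,n}$ with independent $\zeta_{i,n}\sim\mathcal N(0,3\sigma_n^2I)$, and put $z_i^n=\sum_{l\le n}\zeta_{i,l}$. Define
$$P^nV(x,a)=\frac1M\sum_i(\varphi_{\sigma_n}*V)\big(g_i(x,a)+z_i^n\big).$$
Let $Q_k^n=r+\gamma P^nV_{k-1}^n$ and $V_k^n=\Phi Q_k^n$, starting from $V_0^n=V_0$. By Lemma A.1 and sup-norm contraction, $V_k^n\to V_k$ uniformly as $n\to\infty$, almost surely. Set
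$$q_n=\max\Big\{\|\nabla V_0\|,\ \sup_{k\ge1}\mathbb E\|\nabla Q_k^n\|\Big\}.$$
Lemma A.1 gives $\|V_k^n\|\le C$. Hence $q_n\le C/\sigma_n$ by (8) and (10). By (9), $\mathbb E\|\nabla V_k^n\|\le\kappa q_n$.

**Step 3: freezing one more scale.** Fix $n$. Put $W_k=V_k^{n+1}-V_k^n$ and $D_k=Q_k^{n+1}-Q_k^n$. Then $W_0=0$ and
$$D_k=\gamma P^{n+1}W_{k-1}+e_k,\qquad e_k=\gamma(P^{n+1}-P^n)V_{k-1}^n.\tag{11}$$
Condition on all $\zeta_{i,l}$ with $l\le n$. This determines $V=V_{k-1}^n$. With $v=\varphi_{\sigma_{n+1}}*V$,
$$e_k=\frac\gamma M\sum_iu_i\circ(g_i+z_i^n),\qquad u_i=v(\cdot+\zeta_{i,n+1})-\varphi_{\sigma_n}*V .$$
The $u_i$ are conditionally independent. They have mean zero because $3\sigma_{n+1}^2+\sigma_{n+1}^2=\sigma_n^2$. By (10),
$$\|u_i\|\le\big(|\zeta_{i,n+1}|+\mathbb E|\zeta_{i,n+1}|\big)\|\nabla V\|,\qquad\|\nabla u_i\|\le2\|\nabla V\|.$$
Apply (7) and (8), and then remove the conditioning:
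$$\mathbb E\|e_k\|\lesssim\sqrt{pd/M}\;\sigma_nq_n,\qquad\mathbb E\|\nabla e_k\|\lesssim\Lambda\sqrt{p/M}\;q_n .$$

By (8)–(11), $\|W_k\|\le\gamma\kappa^2\|W_{k-1}\|+\kappa\|e_k\|$. Since $1/(1-\gamma\kappa^2)\le3H$,
$$\mathbb E\|W_k\|\lesssim H\sqrt{pd/M}\;\sigma_nq_n.$$
The operator $P^{n+1}$ still smooths at scale $\sigma_{n+1}$, so (11) also gives
$$\mathbb E\|\nabla D_k\|\le\frac{2\kappa\Lambda\sqrt d}{\sigma_{n+1}}\,\mathbb E\|W_{k-1}\|+\mathbb E\|\nabla e_k\|\lesssim dH\Lambda\sqrt{p/M}\;q_n .$$
If $C_0$ in (3) is large enough, the last bound is at most $\beta q_n/8$. Therefore $q_{n+1}\le(1+\beta/8)q_n\le2^{\beta/4}q_n$. Since $\mathbb E\|\nabla W_k\|\le\kappa(q_n+q_{n+1})$, we conclude that
$$\mathbb E\big(\|\nabla W_k\|+\sigma_n^{-1}\|W_k\|\big)\lesssim2^{n\beta/4}q_0.\tag{12}$$

**Step 4: proof of (a).** Split $\nabla W=(\nabla W-\varphi_t*\nabla W)+\nabla\varphi_t*W$. By (6) and the embedding,
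$$\operatorname{Lip}(W)\le Ct^b\big(\|\nabla W\|+t^{-1}\|W\|\big).\tag{13}$$
With $t=\sigma_n$, (12) yields $\mathbb E\operatorname{Lip}(V_k^{n+1}-V_k^n)\le C\sigma^b2^{-n\beta/4}q_0$. Summing over $n$,
$$\mathbb E\operatorname{Lip}(V_k-V_k^0)\le C\sigma^bq_0.\tag{14}$$
We have $q_0\le C/\sigma$. Also $\operatorname{Lip}(V_k^0)\le C\sigma^{\alpha-1}\le C\sigma^{b-1}$, by (6) and Lemma A.1. This proves (a) for finite $k$. Lower semicontinuity of $\operatorname{Lip}$ and Fatou's lemma give the case $k=\infty$.

**Step 5: proof of (b).** The limit $V_\infty$ does not depend on $V_0$, so take $V_0=V^*$. Let $Q^*=r+\gamma V^*\circ f$. Then
$$Q_k^0-Q^*=\gamma P^0(V_{k-1}^0-V^*)+e,\qquad e=\gamma(P^0V^*-V^*\circ f).$$
The hypotheses and the chain rule give $\|e\|_{C^1}\le C\sigma$ and $[\nabla e]_\nu\le C$. Hence $\|e\|\le C\sigma$ and $\|\nabla e\|\le C$.

The two estimates applied to (11) now give $\|V_k^0-V^*\|\le C\sigma$ and $\|\nabla(Q_k^0-Q^*)\|\le C$. Thus $q_0\le C$, and (13) with $t=\sigma$ gives $\operatorname{Lip}(V_k^0-V^*)\le C\sigma^b$. Add (14) and let $k\to\infty$.

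**Step 6: proof of (c).** Repeat Steps 1–3 with $\|\cdot\|=\|\cdot\|_p$. For this norm, (8) and (10) need only Lipschitz, nondegenerate models. Inequality (9) holds because $|\max q-\max q'|\le A^{1/p}\|q-q'\|_{L^p(\mu)}$ for uniform $\mu$, and $|\nabla\max_aQ|\le\max_a|\nabla Q|$ almost everywhere. So (12) holds.

Put $N=\|\nabla W_k\|_p+\sigma_n^{-1}\|W_k\|_p$. Morrey's inequality gives $[W_k]_{1-d/p}\le CN$, and (6) then gives $\|W_k\|_\infty\le C\sigma_n^{1-d/p}N$. Using the first bound at distances below $\sigma_n$ and the second above it, we get $[W_k]_{1-\beta}\le C\sigma_n^bN$. Sum over $n$ as in Step 4. ∎

### B.2 Proof of Theorem 3.4

Let $\mathcal F_k$ be generated by the offsets of the first $k$ backups, and let $B=\max\varphi_\sigma\ge1$. Fix $\alpha$ as in Lemma A.1. Put $\theta=\gamma^2\Lambda^2/M$, and choose $\theta<\theta_1<\omega<1$ with $\omega\ge\gamma^2$. Let $p\ge3$ be any integer with
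$$\theta\,(2ABM)^{2/p}<\theta_1.\tag{15}$$
Note that $\omega$ does not depend on $p$.

**Lemma B.1.** *Let $\rho\in\{\omega,1\}$. Let $U_k$ be $\mathcal F_k$-measurable $C^1$ functions whose gradients $G_k$ satisfy*
$$G_k(x)=S_k(x)+\frac\gamma M\int\pi_k(a|x)\sum_iZ_{k,i}(x,a)\,d\mu(a),$$
*where $Z_{k,i}(x,a)=Dg_i(x,a)^\top G_{k-1}\big(g_i(x,a)+z_{k,i}\big)$. Suppose $\|G_0\|_\infty\le C$, $\|U_k\|_\infty^2\le C\rho^k$ and $\mathbb E\|S_k\|_p^2\le C\rho^k$. Then $\mathbb E\|G_k\|_p^2\le C'\rho^k$.*

*Proof.* Write $X_k=\mathbb E\|G_k\|_2^2$ and $Y_k=\mathbb E\|G_k\|_p^2$, so that $X_k\le Y_k$.

**Step 1: high moments are controlled by the second moment.** Condition on $\mathcal F_{k-1}$ and put $G=G_{k-1}$. For fixed $(x,a)$, the variables $\xi_i=|G(g_i(x,a)+z_{k,i})|$ are independent and satisfy $\mathbb E\xi_i^q\le B\|G\|_q^q$.

Expand $\mathbb E(\sum_i\xi_i)^p$. The $M$ pure terms contribute at most $MB\|G\|_p^p$. Every other term has all exponents at most $p-1$, and so contributes at most $B^M\|G\|_{p-1}^p$. Interpolation gives $\|G\|_{p-1}\le\epsilon\|G\|_p+C_\epsilon\|G\|_2$ for every $\epsilon>0$. Therefore
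$$\Big(\mathbb E\big(\textstyle\sum_i\xi_i\big)^p\Big)^{1/p}\le(2MB)^{1/p}\|G\|_p+C\|G\|_2 .$$
By Jensen's inequality and $\pi_k\le A$,
$$\mathbb E\big[\|G_k-S_k\|_p^2\mid\mathcal F_{k-1}\big]^{1/2}\le\frac{\gamma\Lambda}M(2ABM)^{1/p}\|G\|_p+C\|G\|_2 .$$
By (15), the square of the first coefficient is less than $\theta_1$. Hence
$$Y_k\le\theta_1Y_{k-1}+CX_{k-1}+C\rho^k.\tag{16}$$
In particular, every $Y_k$ is finite.

**Step 2: cancellation over $m$ backups.** Fix $m\ge1$, $\delta>0$ and $k\ge m$. Draw a uniform state $x_0$, actions $a_j\sim\mu$ and uniform indices $i_j$, independently of each other and of the offsets. Define
$$x_{j+1}=g_{i_j}(x_j,a_j)+z_{k-j,i_j},\qquad w_j=\prod_{l<j}\pi_{k-l}(a_l|x_l),\qquad I_j=\mathbb E\big[w_j|G_{k-j}(x_j)|^2\big].$$
Then $I_0=X_k$. The weight $w_j$ is at most $A^j$ and has mean one given all offsets. The state $x_j$ is independent of $\mathcal F_{k-j}$ and has density at most $B$.

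Choose $\eta>0$ with $(1+\eta)\theta A^{2/p}\le\theta_1$. For $j<m$, write $Z_i=Z_{k-j,i}(x_j,a_j)$. Jensen's inequality over the action gives
$$I_j\le(1+\eta)\frac{\gamma^2}{M^2}\sum_{i,l}\mathbb E\big[w_{j+1}Z_i\cdot Z_l\big]+CA^jB\,\mathbb E\|S_{k-j}\|_2^2 .$$
Since $w_{j+1}$ does not involve $i_j$, the terms with $i=l$ sum to at most $M\Lambda^2I_{j+1}$.

Now let $i\ne l$, and write $G=G_{k-j-1}$ and $U=U_{k-j-1}$. Condition on everything except $z=z_{k-j,i}$. This fixes $x_0,\dots,x_j$, the actions, $G$ and $Z_l$.

Changing $z$ to $z'$ changes $Q_{k-j}$ by at most $C|z-z'|^\alpha$ in sup norm, by Lemma A.1. By contraction, later iterates change by no more. By (4), the function $\psi(z)=w_{j+1}(z)\varphi_\sigma(z)$ thus satisfies $[\psi]_\alpha\le C_m$.

Split $\psi=(\psi-\varphi_t*\psi)+\varphi_t*\psi$, and integrate the second part by parts using $G=\nabla U$. By (6), for every $y$ and $t\in(0,1]$,
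$$\Big|\int\psi(z)G(y+z)\,dz\Big|\le C_m\big(t^\alpha\|G\|_2+t^{-1}\|U\|_\infty\big).$$
The right side is $\mathcal F_{k-j-1}$-measurable, and $\mathbb E[|Z_l|\mid\mathcal F_{k-j-1}]\le\Lambda B\|G\|_2$. Hence
$$\big|\mathbb E[w_{j+1}Z_i\cdot Z_l]\big|\le C_m\,\mathbb E\big[t^\alpha\|G\|_2^2+t^{-1}\|U\|_\infty\|G\|_2\big].$$
Take $t$ small and apply Young's inequality to the last product. We obtain
$$I_j\le(1+\eta)\theta I_{j+1}+\delta X_{k-j-1}+C_{m,\delta}\,\rho^k.$$

To bound $I_m$, note that $w_m$ is a probability density given $\mathcal F_{k-m}$. So
$$\mathbb E\big[w_m|G_{k-m}(x_m)|^2\mid\mathcal F_{k-m}\big]\le\mathbb E\big[w_m|G_{k-m}(x_m)|^p\mid\mathcal F_{k-m}\big]^{2/p}\le(A^mB)^{2/p}\|G_{k-m}\|_p^2 .$$
Iterating over $j$ gives
$$X_k\le B\theta_1^mY_{k-m}+\delta\sum_{j=1}^mX_{k-j}+C_{m,\delta}\,\rho^k.\tag{17}$$

**Step 3: closing the two inequalities.** Let $\bar X=\max_{k\le N}X_k/\rho^k$, and define $\bar Y$ in the same way. Since $\theta_1<\omega\le\rho$, (16) gives $\bar Y\le C_1\bar X+C$, with constants independent of $m$, $\delta$ and $N$. Inequality (17), together with (16) for the indices $k<m$, gives
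$$\bar X\le B(\theta_1/\omega)^m\,\bar Y+\delta m\omega^{-m}\bar X+C_{m,\delta}.$$
Choose $m$ with $C_1B(\theta_1/\omega)^m\le1/4$, and then $\delta$ with $\delta m\omega^{-m}\le1/4$. It follows that $\bar X$ and $\bar Y$ are bounded independently of $N$. ∎

We apply the lemma twice. First take $U_k=V_k$, $S_k=\int\pi_k\nabla r\,d\mu$ and $\rho=1$. This gives $\mathbb E\|\nabla V_k\|_p^2\le C$. The offsets $z_{k,i}$ are independent of $V_{k-1}$ and have density at most $B$, so also
$$\mathbb E\|\nabla Q_k\|_{L^p(dx\,d\mu)}^2\le C.\tag{18}$$

Next let $V_k'$ be a second run with the same offsets, started from another function allowed by Assumption 3.1. Take $U_k=V_k-V_k'$. By (5), the recursion in the lemma holds with $S_k=\int(\pi_k-\pi_k')\nabla Q_k'\,d\mu$. Contraction and (4) give $\|U_k\|_\infty+\|\pi_k-\pi_k'\|_\infty\le C\gamma^k$. By (18) for the second run, the lemma applies with $\rho=\omega$. Thus
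$$\mathbb E\|\nabla U_k\|_p\le C\omega^{k/2}.\tag{19}$$

To pass to the sup norm, we use crude deterministic bounds. The chain rule gives $\|\nabla Q_k\|_\infty\le C(2\Lambda)^k$. Together with (4) and (5), it also gives
$$[\nabla V_k]_\nu\le\Lambda^2[\nabla V_{k-1}]_\nu+C(2\Lambda)^{2k}.$$
Hence $[\nabla U_k]_\nu\le C(4\Lambda^2)^k$. Apply (6) to $\nabla U_k$ with $t^\nu=(8\Lambda^2)^{-k}$, and use (19):
$$\mathbb E\operatorname{Lip}(U_k)\le C2^{-k}+C\big((8\Lambda^2)^{d/(\nu p)}\omega^{1/2}\big)^k .$$
Fix $p$ large enough that the right side is at most $C\chi^k$ for some $\chi<1$.

Finally, let $T_j$ denote the $j$th backup. Then
$$V_k-V_0=\sum_{j=1}^k\big[T_k\cdots T_{j+1}(T_jV_0)-T_k\cdots T_{j+1}V_0\big].$$
The function $T_jV_0$ is independent of later offsets, is bounded by $RH$, and has $C^{1+\nu}$ norm at most a deterministic constant. So the $j$th term has expected Lipschitz constant at most $C\chi^{k-j}$. Summing over $j$ proves the theorem. ∎

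### B.3 Proof of Theorem 3.5

Write $\lambda=\lambda(f)$, and note that $\gamma\lambda>1$. Choose $s\in(1/2,1)$ with $M^s<\gamma\lambda$. Independently of the ensembles, draw $r(x)=\sum_{l=1}^dr_l(x_l)$, where $r_l(0)=0$ and
$$r_l'(y)=\sum_{n\ge1}n^{-s}\big(\xi_{l,n}\cos2\pi ny+\xi_{l,n}'\sin2\pi ny\big)$$
with independent standard Gaussian coefficients. By Kolmogorov's continuity criterion, $r\in C^{1+\nu}$ almost surely for every $\nu<s-1/2$.

Condition on the ensembles. Unrolling the backups gives
$$V_k=\sum_w(\gamma/M)^{|w|}\,r\circ h_w .$$
Here $w$ ranges over the $N\le kM^k$ sequences of members of length $|w|<k$, and $h_w$ is the corresponding composition. Every member has linear part $F$, so $\int Dh_w\,dx=F^{|w|}$.

The matrix $\sum_{t<k}(\gamma F)^t$ has an eigenvalue of modulus at least $((\gamma\lambda)^k-1)/(\gamma\lambda+1)$. Some entry $(l,j)$ therefore has modulus greater than $c(\gamma\lambda)^k$, where $c>0$ does not depend on $k$. This entry is the integral over $x$ of $\sum_wc_w(x)$, where $c_w=(\gamma/M)^{|w|}\partial_j(h_w)_l$. Let $x$ be the first point, in a fixed enumeration of the rational points, at which
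$$\Big|\sum_wc_w(x)\Big|>c(\gamma\lambda)^k.$$
Write $c_w=c_w(x)$ and $y_w=h_w(x)_l$. The variable $\partial_jV_k(x)$ is a centered Gaussian. Its variance is at least the contribution of $r_l$, which is
$$v^2=\sum_{n\ge1}n^{-2s}\Big|\sum_wc_we(ny_w)\Big|^2 .$$

To bound $v$ from below, let $\psi(y)=\min\{1,4N\operatorname{dist}(y,\{y_w\})\}$. Then $\hat\psi(0)\ge1/2$, $\sum_n|\hat\psi(n)|^2\le1$ and $\sum_nn^2|\hat\psi(n)|^2\le N^2$. Hölder's inequality gives $\sum_n|n|^{2s}|\hat\psi(n)|^2\le N^{2s}$. Since $\psi$ vanishes at every $y_w$,
$$0=\sum_wc_w\psi(y_w)=\hat\psi(0)\sum_wc_w+2\operatorname{Re}\sum_{n\ge1}\hat\psi(n)\sum_wc_we(ny_w).$$
By Cauchy–Schwarz, $\frac12|\sum_wc_w|\le2N^sv$. Hence
$$v\ge\frac c{4k}\Big(\frac{\gamma\lambda}{M^s}\Big)^k.$$

The probability that $|\partial_jV_k(x)|\le v/k^2$ is at most $k^{-2}$. By Borel–Cantelli, $\liminf_k\operatorname{Lip}(V_k)^{1/k}\ge\gamma\lambda/M^s>1$ almost surely under the joint law of the reward and the ensembles. By Fubini's theorem, almost every fixed reward has the stated property. ∎

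### B.4 Proof of Theorem 4.1

Let $V(x)=\cos2\pi x$ be the true value of the policy $a\equiv0$, and let $\hat V$ be its value in the ensemble. Put
$$\Delta(y)=\frac\gamma M\sum_i\hat V(y+z_i)-\gamma V(y).$$
Then
$$\hat Q(x,a)=V(x)+a+\Delta(\lambda x+a),\qquad\hat V(x)=V(x)+\Delta(\lambda x).\tag{20}$$

**Proof of (b).** Apply Theorem 3.3(b) with one action, $d=\nu=A=J=1$, $\Lambda=\lambda$ and $\beta=1/(16H\log\lambda)$. Condition (3) becomes $M\ge C_\gamma\lambda^2\log^3\lambda$. We obtain
$$\mathbb E\operatorname{Lip}(\Delta)\le\mathbb E\operatorname{Lip}(\hat V-V)+4\pi^2\sigma\le C\sigma^{\beta/2}.$$
By Markov's inequality, $\operatorname{Lip}(\Delta)\le1/2$ with probability tending to one. The claim follows from (20).

**Proof of (a).** Substituting (20) into the definition of $\Delta$ gives
$$\Delta(y)=\frac\gamma M\sum_i\big[V(y+z_i)-V(y)+\Delta(\lambda y+\lambda z_i)\big].$$
With $m(n)$ as in (2), the unique bounded solution is
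$$\Delta(y)=\operatorname{Re}\sum_{t\ge0}c_t\,e(\lambda^ty),\qquad c_t=\gamma^{t+1}\big(m(1)-1\big)\prod_{j=1}^tm(\lambda^j).$$

Let $\ell_M=\int_{\mathbb T^M}\log|\sum_ie(y_i)|\,dy$. This is the logarithmic Mahler measure of a sum of $M$ variables. It is finite, and $\ell_M-\frac12\log M$ converges as $M\to\infty$ (Myerson & Smyth, 1982). Hence $e^{\ell_M}\ge\sqrt{cM}$ for all $M$ and some absolute $c>0$. Also $\ell_1=0$.

Multiplication by $\lambda$ is ergodic on $\mathbb T^M$, the offsets have a density, and $m(1)\ne1$ almost surely. Birkhoff's theorem therefore gives, almost surely,
$$|\lambda^tc_t|^{1/t}\longrightarrow\gamma\lambda\,e^{\ell_M}/M .$$
Under either hypothesis of (a), the limit exceeds $1$.

If a lacunary Fourier series $\operatorname{Re}\sum_tc_te(\lambda^ty)$ is differentiable at even one point, then $\lambda^tc_t\to0$ (Katznelson, 2004, Chapter V, §1). So $\Delta$ is nowhere differentiable. By (20), the same holds for $\hat V$ and for every $\hat Q(x,\cdot)$.

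Suppose a continuous path from $a=0$ to some $a_1>0$ never decreased $\hat Q(x,\cdot)$. The first hitting times of the points of $[0,a_1]$ are increasing, so $\hat Q(x,\cdot)$ would be monotone on that interval. By Lebesgue's theorem it would then be differentiable somewhere, a contradiction. ∎
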